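# A Short Proof of the Query Learnability of Symbolic Weighted Finite Automata

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we give a short proof that symbolic weighted finite automata (SWFAs) over a field can be learned from queries. An SWFA is a weighted finite automaton (WFA) over a possibly infinite alphabet. Each of its edges carries a *guard function*, which maps letters to weights.

Angluin [1] introduced learning from a *minimally adequate teacher (MAT)*, who answers *membership queries (MQs)* and *equivalence queries (EQs)*. Rivest and Schapire [7] showed how to analyze a counterexample by binary search. Bergadano and Varricchio [3] proved that WFAs are learnable in this model. Bisht et al. [4] and Kaznatcheev and Panangaden [6] gave WFA learners that grow a non-singular block of the Hankel matrix. For symbolic automata, Argyros and D'Antoni [2] ran one auxiliary learner per edge, suspending it at each of its equivalence queries. Chubachi et al. [5] carried this method over to residual automata.

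Suzuki et al. [9] joined these two lines of work. We reprove their result in the form given as the main learning theorem of Suzuki's thesis [8, Theorem 4.2]. It states that if guard functions can be learned with $\mathcal M$ MQs and $\mathcal E$ EQs, then SWFAs can be learned with

$$O(n^3\mathcal E)\ \text{EQs}\qquad\text{and}\qquad O\bigl(n^4\mathcal M+n^4\mathcal E(n+\log m)\bigr)\ \text{MQs}.\tag{1.1}$$

Here $n$ is the rank of the target series $f$, and $m$ is the maximum length of a counterexample.

In [8], the auxiliary learners aim at the transitions of an automaton determined by the current table. These targets change whenever a state is added, so all the learners must be restarted. To show that the targets are legitimate guard functions, the proof uses Fliess's theorem, a similarity between minimal automata, and an extension of the table to a basis [8, Theorem 3.15, Propositions 3.17 and 3.18]. It also imports a rank lemma from [4].

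Our proof rests on a different choice of targets. **We attach a learner to each table cell $(p,s)$ and let it learn the function $x\mapsto f(pxs)$.** A one-line expansion shows that this is a guard function, and each of its values is a single MQ. It does not depend on the rest of the table, so no learner is ever restarted. Every counterexample either corrects one of at most $n^2$ learners or enlarges the table. This argument needs no structure theory of minimal automata and uses no external result. It also improves (1.1) to

$$O(n^2\mathcal E)\ \text{EQs}\qquad\text{and}\qquad O(n^2\mathcal M+n^3\mathcal E\log m)\ \text{MQs}.\tag{1.2}$$

To our knowledge, this choice of targets is new, while the other ingredients are known. Suspended learners come from [2]. Lemma 3.3 is the usual rank-increasing step, as in [4, 6]. Lemma 4.1 is the binary search of [7] in the weighted form of [6, Section 4.3]. The functions $x\mapsto f(pxs)$ appear in [8, Section 3.4], where they are computed from a known automaton in order to minimize it.

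## 2 Preliminaries

Let $\mathbb F$ be a field, $\Sigma$ an alphabet of any cardinality, and $\epsilon$ the empty string. Fix a series $f\colon\Sigma^*\to\mathbb F$. Its *Hankel matrix* is given by $\mathbf H[u,v]=f(uv)$ for $u,v\in\Sigma^*$, and we put $n=\operatorname{rank}(\mathbf H)$.

A *mask* is a pair $(P,S)$ of finite sets of strings. Relative to the mask under discussion, we define a table, row vectors and column vectors by

$$T=\bigl(f(ps)\bigr)_{p\in P,\,s\in S},\qquad \operatorname{row}(u)=\bigl(f(us)\bigr)_{s\in S},\qquad \operatorname{col}(v)=\bigl(f(pv)\bigr)_{p\in P}.$$

The mask is *non-singular* if $T$ is square and invertible. In that case $|P|=|S|\le n$, because $T$ is a sub-block of $\mathbf H$.

If $\Gamma$ is a matrix of functions on $\Sigma$, then $\Gamma_x$ denotes the matrix of their values at the letter $x$. In complexity bounds, $\log m$ stands for $\log_2\max(m,2)$.

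## 3 Symbolic Weighted Finite Automata

### 3.1 Definition

Let $\mathscr G\subseteq\mathbb F^\Sigma$ be a class of guard functions. We make the same assumption on it as [8].

**Assumption 1.** *Linear combinations of members of $\mathscr G$ belong to $\mathscr G$.*

**Definition 3.1.** An *SWFA* $\mathcal A=(\mathscr G,Q,\vec\alpha,\vec\beta,\Delta)$ consists of a finite state set $Q$, vectors $\vec\alpha,\vec\beta\in\mathbb F^Q$, and a matrix $\Delta\in\mathscr G^{Q\times Q}$. It represents the series
$$f_{\mathcal A}(w)=\vec\alpha^\top\Delta_w\vec\beta,\qquad\text{where }\Delta_{x_1\cdots x_l}=\Delta_{x_1}\cdots\Delta_{x_l}\text{ and }\Delta_\epsilon=I.$$
The *zero SWFA* has no states and represents $0$.

From now on, $f$ is a series represented by some SWFA over $\mathscr G$. Following [8], let $\mathscr G_f\subseteq\mathscr G$ be the linear span of the guard functions of an SWFA for $f$ with the fewest states.

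### 3.2 Basic Properties

For strings $p$ and $s$, define the *slice* $f_{p,s}\colon\Sigma\to\mathbb F$ by $f_{p,s}(x)=f(pxs)$.

**Lemma 3.2.** *Every slice belongs to $\mathscr G_f$.*

*Proof.* In the SWFA that defines $\mathscr G_f$, we have $f_{p,s}=\sum_{q,q'}(\vec\alpha^\top\Delta_p)[q]\,(\Delta_s\vec\beta)[q']\;\Delta[q,q']$. ∎

**Lemma 3.3.** *Let $(P,S)$ be non-singular. Suppose that strings $u,v$ and a row vector $a$ satisfy*
$$\operatorname{row}(u)=aT\qquad\text{and}\qquad f(uv)\ne a\operatorname{col}(v).$$
*Then $u\notin P$, $v\notin S$, and $(P\cup\{u\},S\cup\{v\})$ is non-singular.*

*Proof.* Subtracting $a$ times the upper rows from the last row gives
$$\det\begin{pmatrix}T&\operatorname{col}(v)\\ \operatorname{row}(u)&f(uv)\end{pmatrix}=\det T\cdot\bigl(f(uv)-a\operatorname{col}(v)\bigr)\ne0 .$$
In particular, no row or column is repeated, so $u\notin P$ and $v\notin S$. ∎

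## 4 Query Learning of Symbolic Weighted Finite Automata

### 4.1 Problem Setup

An MQ on a string $w$ returns $f(w)$. An EQ on an SWFA $\mathcal H$ returns "yes" if $f_{\mathcal H}=f$. Otherwise it returns an arbitrary *counterexample* $c$ with $f_{\mathcal H}(c)\ne f(c)$.

As in [8], we are given a MAT learner $\Lambda$ for guard functions, whose conjectures lie in $\mathscr G$. Its queries are called $\mathscr G$-MQs and $\mathscr G$-EQs. On any target in $\mathscr G_f$, it asks at most $\mathcal M$ $\mathscr G$-MQs and at most $\mathcal E$ $\mathscr G$-EQs, counting the final successful one. Hence an instance of $\Lambda$ that is answered truthfully about such a target receives at most $\mathcal E-1$ counterexamples. These bounds also hold for unfinished runs, since such runs can be continued truthfully to the end.

### 4.2 Query Learning Algorithm

Algorithm 1 maintains a non-singular mask with $\epsilon\in P$. For each $(p,s)\in P\times S$, it keeps an instance $\Lambda^{(p,s)}$ of $\Lambda$ with target $f_{p,s}$. The current conjectures of these instances form a matrix $\Gamma\in\mathscr G^{P\times S}$. The hypothesis is

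$$\mathcal H=(\mathscr G,P,\vec\alpha,\vec\beta,\Delta),\qquad \vec\alpha=\vec e_\epsilon,\quad \vec\beta=\operatorname{col}(\epsilon),\quad \Delta=\Gamma T^{-1},\tag{4.1}$$

where $\vec e_\epsilon$ is the unit vector at $\epsilon$. The entries of $\Delta$ lie in $\mathscr G$ by Assumption 1.

**Algorithm 1: Learning an SWFA through its slices**

```
    Input:  a MAT learner Λ for guard functions
    Output: an SWFA representing f
 1  ask an EQ on the zero SWFA; if the answer is "yes", return it
 2  P ← {ε} and S ← {c}, where c is the counterexample
 3  loop
 4      get the unknown entries of T and col(ε) by MQs
 5      for (p,s) ∈ P × S do
 6          create Λ^(p,s) if it does not exist yet
 7          run it until it is waiting on a 𝒢-EQ,
                answering each 𝒢-MQ on x by an MQ on pxs
 8          Γ[p,s] ← the conjecture in that 𝒢-EQ
 9      ask an EQ on the hypothesis (4.1); if the answer is "yes", return it
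10      find p, x, v as in Lemma 4.1, and get row(px) by MQs
11      if Γ[p,s](x) ≠ f(pxs) for some s ∈ S then
12          give x to that Λ^(p,s) as a counterexample
13      else P ← P ∪ {px} and S ← S ∪ {v}
```

### 4.3 Correctness and Query Complexity

We first justify Line 10.

**Lemma 4.1.** *From a counterexample $c$ to the hypothesis (4.1), one can find $p\in P$, $x\in\Sigma$ and $v\in\Sigma^*$ such that*
$$f(pxv)\ne\Delta_x[p,\cdot]\operatorname{col}(v),\tag{4.2}$$
*using $O(|P|\log|c|)$ MQs.*

*Proof.* Write $c=x_1\cdots x_l$, and for $0\le i\le l$ put
$$\varphi_i=\vec\alpha^\top\Delta_{x_1\cdots x_i}\operatorname{col}(x_{i+1}\cdots x_l).$$
Then $\varphi_0=f(c)\ne f_{\mathcal H}(c)=\varphi_l$. Bisect the interval $[0,l]$ repeatedly, keeping a half whose end values differ. This yields an $i$ with $\varphi_{i-1}\ne\varphi_i$.

Let $x=x_i$ and $v=x_{i+1}\cdots x_l$. The values $\varphi_{i-1}$ and $\varphi_i$ are the products of the same row vector $\vec\alpha^\top\Delta_{x_1\cdots x_{i-1}}$ with $\operatorname{col}(xv)$ and $\Delta_x\operatorname{col}(v)$, respectively. These two columns therefore differ in some coordinate $p$, which is (4.2). We have evaluated $\operatorname{col}$ on $O(\log|c|)$ strings, at a cost of $|P|$ MQs each. ∎

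**Theorem 4.2.** *Let $m$ be the maximum length of a counterexample. Algorithm 1 returns an SWFA representing $f$ after at most $n^2(\mathcal E-1)+n+1$ EQs and $O(n^2\mathcal M+n^3\mathcal E\log m)$ MQs.*

*Proof.* If $f=0$, the algorithm stops at Line 1. Otherwise the initial mask is non-singular, since $f(c)\ne0$. Whenever Line 13 is reached, we have
$$\operatorname{row}(px)=\Gamma_x[p,\cdot]=\Delta_x[p,\cdot]\,T .$$
By this equation and (4.2), Lemma 3.3 applies with $u=px$ and $a=\Delta_x[p,\cdot]$. So the mask grows and stays non-singular. Thus Line 13 is executed at most $n-1$ times, and at most $n^2$ instances are ever created.

Each instance is answered truthfully about one fixed slice, which lies in $\mathscr G_f$ by Lemma 3.2. Hence Line 7 always terminates, and Line 12 is executed at most $n^2(\mathcal E-1)$ times.

Every failed EQ at Line 9 leads to Line 12 or Line 13, so there are at most $n^2(\mathcal E-1)+n-1$ of them. The algorithm therefore stops, and it does so only on the answer "yes". Adding the first and last EQs gives the bound on EQs.

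Over the whole run, Line 4 uses at most $n^2+n$ MQs and Line 7 uses at most $n^2\mathcal M$. Line 10 uses $O(n\log m)$ MQs per failed EQ. Summing gives the bound on MQs. ∎

This proves (1.2), and hence learnability within the bounds (1.1). The output is also minimal. It has at most $n$ states, while any $k$-state SWFA for $f$ gives a factorization $\mathbf H[u,v]=(\vec\alpha^\top\Delta_u)(\Delta_v\vec\beta)$, which forces $n\le k$.

Table 4.1 compares the bounds.

**Table 4.1: Query complexities of learning weighted automata**

| | EQs | MQs |
|---|---|---|
| WFAs, Bisht et al. [4] | $O(n)$ | $O(n^2\lvert\Sigma\rvert+n^2\log m)$ |
| SWFAs, Suzuki [8] | $O(n^3\mathcal E)$ | $O(n^4\mathcal M+n^4\mathcal E(n+\log m))$ |
| SWFAs, Algorithm 1 | $O(n^2\mathcal E)$ | $O(n^2\mathcal M+n^3\mathcal E\log m)$ |

**Example 1.** Let $\Sigma$ be finite and $\mathscr G=\mathbb F^\Sigma$, and let $\Lambda$ query every letter. Then $\mathcal M=|\Sigma|$ and $\mathcal E=1$, so Line 12 is never executed. The count in the proof gives at most $n+1$ EQs and $O(n^2|\Sigma|+n^2\log m)$ MQs. This recovers the first row of the table with no change to the algorithm.

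### 4.4 The Original Algorithm

Theorem 4.2 of [8] is phrased as a statement about a particular algorithm [8, Algorithms 2–5]. That algorithm puts the conjectures of $\Lambda$ directly on the edges, without forming linear combinations of them. For completeness, we show that Lemmas 3.2 and 3.3 also prove this literal statement. Nothing above depends on this section.

After a counterexample $c$ to the zero SWFA, the algorithm starts from $P=\{c\}$ and $S=\{\epsilon\}$. It uses $\vec\alpha^\top=\operatorname{row}(\epsilon)T^{-1}$ and $\vec\beta=\operatorname{col}(\epsilon)$. It runs one instance of $\Lambda$ for each entry of
$$\Delta^*=(f_{p,s})_{p\in P,\,s\in S}\;T^{-1},$$
spending $|S|$ MQs per $\mathscr G$-MQ. The conjectures form the transition matrix $\Delta$.

Call a string $u$ *good* if $\operatorname{row}(u)=\vec\alpha^\top\Delta_uT$. Given a counterexample, the algorithm finds a prefix $ux$, with $x\in\Sigma$, such that $u$ is good and $ux$ is not. It computes $\Delta^*_x$ with $|P||S|$ MQs and gives $x$ to every instance that is wrong at $x$. If there is no such instance, it picks a coordinate $s$ at which $ux$ fails to be good. It then adds $u$ to $P$ and $xs$ to $S$, and restarts all instances.

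**Proposition 4.3** ([8, Theorem 4.2])**.** *This algorithm returns an SWFA representing $f$ within the bounds (1.1).*

*Proof.* The entries of $\Delta^*$ lie in $\mathscr G_f$ by Lemma 3.2. The empty string is good by the choice of $\vec\alpha$. A counterexample is not good, since $T[\cdot,\epsilon]=\vec\beta$. So bisection finds $ux$ with $O(n\log m)$ MQs.

The initial mask is non-singular. If $\Delta_x=\Delta_x^*$, then $\Delta_xT[\cdot,s]=\operatorname{col}(xs)$, so Lemma 3.3 applies with $a=\vec\alpha^\top\Delta_u$ and $v=xs$. Thus there are at most $n$ masks and at most $n^3$ instances.

Each failed EQ corrects an instance or produces a new mask, so there are $O(n^3\mathcal E)$ EQs. Each is followed by $O(n^2+n\log m)$ MQs to process the counterexample and update $T$, $\vec\alpha$ and $\vec\beta$. Answering the $\mathscr G$-MQs takes at most $n^3\cdot n\mathcal M$ further MQs. ∎

## 5 Conclusion and Future Work

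We proved the query learnability of SWFAs by learning the slices $x\mapsto f(pxs)$, which stay fixed as the table grows. The proof consists of one expansion, one determinant, one binary search and a count. It saves a factor of $n$ in the bound on EQs and a factor of $n^2$ in the term involving $\mathcal M$. We have not determined whether the remaining factor $n^2$ in front of $\mathcal E$ is necessary when $\Lambda$ is used as a black box.

## References

[1] Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

[2] George Argyros and Loris D'Antoni. The learnability of symbolic automata. In *CAV 2018*, pages 427–445, 2018.

[3] Francesco Bergadano and Stefano Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM Journal on Computing*, 25(6):1268–1280, 1996.

[4] Laurence Bisht, Nader H. Bshouty, and Hanna Mazzawi. On optimal learning algorithms for multiplicity automata. In *COLT 2006*, pages 184–198, 2006.

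[5] Kaizaburo Chubachi, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. Query learning algorithm for residual symbolic finite automata. In *GandALF 2019*, pages 140–153, 2019.

[6] Artem Kaznatcheev and Prakash Panangaden. Weighted automata are compact and actively learnable. arXiv:2011.10498, 2020.

[7] Ronald L. Rivest and Robert E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347, 1993.

[8] Kaito Suzuki. *Learning of Symbolic Weighted Finite Automata*. Master's thesis, Tohoku University, 2022.

[9] Kaito Suzuki, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. Query learning algorithm for symbolic weighted finite automata. In *ICGI 2020/21*, volume 153 of *Proceedings of Machine Learning Research*, pages 202–216, 2021.
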